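# A SHORT PROOF OF A CORRECTED FORM OF SHUBERT'S THEOREM ON LEARNING WITH A LACK OF PRIOR DATA

Claude

*Autonomous unpublished manuscript*

## CONTENTS

I. Introduction
II. The Generic Problem
III. The Sequential Problem
IV. The Rule and Its Regret
V. Final Remarks
References

## I. INTRODUCTION

In a sequential compound decision problem, a decision-maker meets the same statistical problem repeatedly while its parameter changes in an arbitrary way. His regret is his average risk minus the Bayes risk against the empirical distribution of the parameters. Samuel [8] studied how to make the regret small when the component problem is known, and Van Ryzin [11] when the distributions are unknown but past parameters are revealed. Shubert [9] considered two decisions and a decision-maker who sees only the samples and his own bounded random losses. He proposed a rule that works in blocks of $M_k$ steps, experiments with probability $p_k$, and otherwise follows the results of the experiments in the current cell of a partition of the sample space. His theorem asserts that the regret vanishes asymptotically, uniformly in the parameter sequence, whenever $p_k\to0$ and $M_kp_k\to\infty$.

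**As printed, that assertion is false.** Section V gives three counterexamples, two of them with only two parameter values. Under Shubert's hypotheses, and for his rule unchanged, we prove that the assertion holds for both ways of breaking ties if and only if

(A) the partitions approximate the Bayes risk uniformly in the prior, and

(B) cells that receive few experiments carry a negligible part of the loss at stake.

Since [9] leaves ties arbitrary, our proof covers every case in which its assertion is true. Both conditions hold, for example, if the parameter set is finite and the $k$-th partition has $o(M_{k-1}p_k)$ cells.

The general plan is Shubert's: following the leading decision is costly only near a tie, and near ties are improbable. He carries it out with the Berry–Esseen theorem, conditioning on the visits to each cell, and a martingale closure theorem. Related rules have since been analyzed in [3], [10] and [7]. The closest of these is the full-information rule of Li and Tewari [7], who control near ties by applying the Littlewood–Offord theorem on several scales.

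Here the whole estimate comes from a telescoping sum and one application of the Cauchy–Schwarz inequality. A step that misses a cell is counted as a zero increment for that cell, so no conditioning on visits is needed. The two devices are borrowed, although we prove all that we use. The telescoping sum is a discrete Tanaka formula, a form of Hannan's argument [4]. Bounding a concentration probability by the covariance with a clipped linear function is an idea of Stein; see [5] and [2, Section 6].

Conditions (A) and (B) resemble the classical conditions for consistency of histograms [1]. Total boundedness, which we use to verify (A), plays a similar part in uniformly consistent classification [6].

## II. THE GENERIC PROBLEM

We keep the assumptions of [9]. The sample space $(\Xi,\mathfrak X)$ carries countable partitions $\mathcal B_1,\mathcal B_2,\dots$, each refining its predecessor, which together generate $\mathfrak X$. Their members are called cells. To each $\theta$ in an arbitrary set $\Theta$ corresponds a sample distribution $\nu_\theta$, with density $f_\theta$ relative to a $\sigma$-finite measure $\mu$.

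A decision $d\in\{1,2\}$ incurs a random loss $L(\theta,d)$ such that

$$|1+L(\theta,d)|\le C,\qquad \ell(\theta,d):=\mathbf E L(\theta,d)\ge0. \tag{2.1}$$

Put $\Delta(\theta)=\ell(\theta,2)-\ell(\theta,1)$. Then $C\ge1$ and $|\Delta|\le C$. We do not need the further assumption of [9] that $\Delta\not\equiv0$.

Let $T_0$ be the set of finitely supported probability measures on $\Theta$. For $\tau\in T_0$ write $\ell(\tau,d)=\int\ell(\theta,d)\,d\tau$ and $u_\tau=\int\Delta(\theta)f_\theta\,d\tau$. Deciding 1 on a set $A$ and 2 elsewhere has risk $\ell(\tau,2)-\int_Au_\tau\,d\mu$. Minimizing over all measurable $A$, or over unions of cells of $\mathcal B_k$, gives respectively

$$\rho(\tau)=\ell(\tau,2)-\int u_\tau^+\,d\mu,\qquad 
\rho_k(\tau)=\ell(\tau,2)-\sum_{B\in\mathcal B_k}\Big(\int_Bu_\tau\,d\mu\Big)^+. \tag{2.2}$$

The Bayes risk $\rho$ is an infimum of linear functions, hence concave. The cost of using the $k$-th partition is

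$$\alpha_k=\sup_{\tau\in T_0}\,[\rho_k(\tau)-\rho(\tau)]\in[0,C]. \tag{2.3}$$

## III. THE SEQUENTIAL PROBLEM

Fix a sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$, and abbreviate $\nu_n=\nu_{\theta_n}$ and $\Delta_n=\Delta(\theta_n)$. Let $\tau_W$ be the empirical distribution of $(\theta_n)_{n\in W}$, and let $\tau_N=\tau_{\{1,\dots,N\}}$. As in [9], there is a dummy step $0$ whose parameter $\theta_0$ has zero loss. Giving $\theta_0$ prior mass $c$ multiplies both risks in (2.2) by $1-c$, so admitting it does not change $\alpha_k$.

Step $n$ has a sample $X_n\sim\nu_n$, a copy $L_n(\theta_n,\cdot)$ of the random loss, and a fair coin $V_n\in\{0,1\}$. These are independent of one another and across steps. An experiment takes the decision $V_n+1$ and records

$$\psi_n=V_n[1+L_n(\theta_n,2)]-(1-V_n)[1+L_n(\theta_n,1)].$$

By (2.1), the conditional mean of $\psi_n$ is at least $1$ when $V_n=1$ and at most $-1$ when $V_n=0$. Thus

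$$|\psi_n|\le C,\qquad \mathbf E\psi_n=\Delta_n/2,\qquad \operatorname{Var}\psi_n\ge\operatorname{Var}\mathbf E(\psi_n\mid V_n)\ge1. \tag{3.1}$$

Let $s^*(y)=1$ for $y>0$ and $s^*(y)=2$ for $y<0$. The value $s^*(0)$ may be either 1 or 2.

**Lemma.** *Let $Y_1,\dots,Y_m$ be independent, with $|Y_n|\le C$, where $C\ge1$. Suppose that $\mathbf E|Y_n|\le Cq_n$ and $\operatorname{Var}Y_n\ge q_n$ for some $q_n\in[0,1]$. Put $S_n=\sum_{i\le n}Y_i$ and $Q_n=\sum_{i\le n}q_i$, with $S_0=Q_0=0$. Then*

$$(\mathbf ES_m)^+-\sum_{n=1}^mP\{s^*(S_{n-1})=1\}\,\mathbf EY_n\le8C^2\sqrt{Q_m}. \tag{3.2}$$

**Proof.** Write $\beta_n=P\{|S_n|\le C\}$ and $\sigma_n^2=\operatorname{Var}S_n$. Let $h(x)$ be $x$ clipped to $[-3C,3C]$. For $i\le n$, condition on $S_n-Y_i$, which is independent of $Y_i$. The conditional covariance of $Y_i$ and $h(S_n)$ is nonnegative, because $h$ is nondecreasing. It equals $\operatorname{Var}Y_i$ when $|S_n-Y_i|\le2C$, an event of probability at least $\beta_n$. Summing over $i$ and applying Cauchy–Schwarz, we get

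$$\beta_n\sigma_n^2\le\operatorname{Cov}(S_n,h(S_n))\le3C\sigma_n .$$

Hence $\beta_n\sqrt{Q_n}\le3C$ for all $n\ge0$. Since $q_n\le1$, it follows that

$$\beta_{n-1}\sqrt{Q_n}\le3C+1\le4C. \tag{3.3}$$

Next, let $H_n$ be the indicator of $\{s^*(S_{n-1})=1\}$. Both $S_n^+-S_{n-1}^+$ and $H_nY_n$ lie between $0$ and $Y_n$, and they coincide when $|S_{n-1}|>C$. Therefore

$$S_m^+-\sum_nH_nY_n\le\sum_n|Y_n|\,I_{\{|S_{n-1}|\le C\}}.$$

Take expectations, using $(\mathbf ES_m)^+\le\mathbf ES_m^+$ and the independence of $Y_n$ and $S_{n-1}$. The left side of (3.2) is then at most

$$C\sum_nq_n\beta_{n-1}\le2C\sum_n\big(\sqrt{Q_n}-\sqrt{Q_{n-1}}\big)\sqrt{Q_n}\,\beta_{n-1}\le8C^2\sqrt{Q_m},$$

by (3.3). ∎

## IV. THE RULE AND ITS REGRET

Let $M_k$ be positive integers, and put $N_0=0$ and $N_k=M_1+\dots+M_k$. Let $U_n\in\{0,1\}$ be further independent coins, with $P\{U_n=1\}=p_k$ for $N_{k-1}\le n<N_k$. Step $n$ is a *test step* if $U_n=1$. For $N_{k-1}<n\le N_k$ and $X_n\in B\in\mathcal B_k$, Shubert's rule decides

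$$d_n^*=\begin{cases}V_n+1&\text{if }U_n=1,\\[2pt] s^*\Big(\sum_{i=N_{k-1}}^{n-1}U_i\psi_iI_B(X_i)\Big)&\text{if }U_n=0.\end{cases} \tag{$*$}$$

Its regret and its worst regret are

$$R_N(\boldsymbol\theta)=\mathbf E\Big\{N^{-1}\sum_{n=1}^NL_n(\theta_n,d_n^*)\Big\}-\rho(\tau_N),\qquad \bar R_N=\sup_{\boldsymbol\theta}R_N(\boldsymbol\theta).$$

We may replace $L_n$ by $\ell$ here, since $d_n^*$ is independent of $L_n$. The assertion of [9], that the upper limit of the regret is zero uniformly in $\boldsymbol\theta$, is $\limsup\bar R_N=0$. We shall see that $\bar R_N\ge0$ always, so this is the same as $\bar R_N\to0$.

Given $N$, define $K$ by $N_{K-1}\le N<N_K$, and split $\{0,\dots,N\}$ into the windows

$$W_k=\{n\le N:\ N_{k-1}\le n<N_k\},\qquad k=1,\dots,K.$$

For $B\in\mathcal B_k$ put

$$m_{kB}=\sum_{n\in W_k}\nu_n(B),\qquad g_{kB}=\sum_{n\in W_k}|\Delta_n|\,\nu_n(B).$$

Thus $p_km_{kB}$ is the expected number of tests in the cell during the window, and $g_{kB}\le Cm_{kB}$ is the loss at stake there. For $t>0$, call the pair $(k,B)$ *light* if $p_km_{kB}\le t$, and set

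$$\lambda_N(t)=\sup_{\boldsymbol\theta}\,N^{-1}\sum_{(k,B)\text{ light}}g_{kB}. \tag{4.1}$$

**Theorem.** *Let the assumptions of Sections II and III hold, and let $p_k\to0$ and $M_kp_k\to\infty$. The rule $(*)$ satisfies $\bar R_N\to0$ for both choices of $s^*(0)$ if and only if*

(A) *$\alpha_k\to0$ as $k\to\infty$, and*

(B) *$\lambda_N(t)\to0$ as $N\to\infty$, for every $t>0$.*

**Proof of sufficiency.** Fix $\boldsymbol\theta$, a window $W_k$ and a cell $B\in\mathcal B_k$. For $n\in W_k$ put

$$Y_n=U_n\psi_nI_B(X_n),\qquad q_n=p_k\nu_n(B),\qquad e_n(B)=s^*\Big(\sum_{i=N_{k-1}}^{n-1}Y_i\Big).$$

Define the regret of the cell by

$$r_{kB}=\Big(\sum_{n\in W_k}\Delta_n\nu_n(B)\Big)^+-\sum_{n\in W_k}P\{e_n(B)=1\}\,\Delta_n\nu_n(B).$$

This is a combination of the numbers $\Delta_n\nu_n(B)$ with coefficients in $[-1,1]$, so $|r_{kB}|\le g_{kB}$. The $Y_n$ are independent and bounded by $C$, and (3.1) gives

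$$\mathbf EY_n=q_n\Delta_n/2,\qquad\mathbf E|Y_n|\le Cq_n,\qquad\operatorname{Var}Y_n\ge q_n\operatorname{Var}\psi_n\ge q_n.$$

If $p_k>0$, multiplying (3.2) by $2/p_k$ yields

$$r_{kB}\le16C^2\sqrt{m_{kB}/p_k}. \tag{4.2}$$

For a pair that is not light, this is at most $16C^2m_{kB}/\sqrt t$. Since the $m_{kB}$ add up to $N+1$,

$$\sum_{k,B}r_{kB}\le N\lambda_N(t)+16C^2(N+1)/\sqrt t. \tag{4.3}$$

Let $e_n=e_n(B)$ for the cell $B$ containing $X_n$. Each $e_n(B)$ is independent of $X_n$, so (2.2) gives

$$\sum_{n\in W_k}\mathbf E\ell(\theta_n,e_n)=|W_k|\,\rho_k(\tau_{W_k})+\sum_Br_{kB}.$$

Now $d_n^*=e_n$ unless $n$ is a test step or the first step of a window. Also $\rho_k\le\rho+\alpha_k$, and $\sum_k|W_k|\rho(\tau_{W_k})\le N\rho(\tau_N)$ by concavity. Summing over the windows, we obtain

$$NR_N(\boldsymbol\theta)\le CK+\sum_{k\le K}|W_k|(Cp_k+\alpha_k)+\sum_{k,B}r_{kB}. \tag{4.4}$$

The first term is $o(N)$ because $M_k\to\infty$. The second is $o(N)$ because $Cp_k+\alpha_k\to0$. Neither depends on $\boldsymbol\theta$. By (4.3) and (B), $\limsup\bar R_N\le16C^2/\sqrt t$ for every $t$. Together with the inequality $\bar R_N\ge0$, proved next, this gives $\bar R_N\to0$.

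**Proof of necessity.** Draw $\theta_1,\dots,\theta_N$ independently from some $\tau\in T_0$. Given the past and the coins $U_n,V_n$, the decision $d_n^*$ depends on $X_n$ only through its cell in $\mathcal B_K$. Its expected loss is therefore at least $\rho_K(\tau)$. By concavity, $\mathbf E\rho(\tau_N)\le\rho(\tau)$. Hence, without assuming (A) or (B),

$$\bar R_N\ge\alpha_K\ge0. \tag{4.5}$$

In particular, (A) is necessary.

For (B), choose $k_0\ge1$ such that $p_k\le\frac12$ for $k>k_0$. Fix $t$, $N$ and $\boldsymbol\theta$. The sum in (4.1) is at most $CN_{k_0}+G^++G^-$, where

$$G^\pm=\sum_{(k,B)\text{ light},\ k>k_0}\ \sum_{n\in W_k}\Delta_n^\pm\,\nu_n(B).$$

Take $s^*(0)=2$. We claim that

$$G^+\le CK+2\cdot4^tN\bar R_N. \tag{4.6}$$

By (4.5) we may suppose that $G^+>0$, so that $\Delta(\theta^+)>0$ for some $\theta^+\in\Theta$. Build a sequence $\boldsymbol\theta'$ as follows. In each window with $k>k_0$, keep the terms with $\Delta_n>0$ and move them to the front. Put $\theta^+$ in all other positions $n\ge1$. Decision 1 is now always the better one, so

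$$NR_N(\boldsymbol\theta')=\sum_{n=1}^N\Delta(\theta_n')\,P\{d_n^*=2\}.$$

Let $n\in W_k$ hold a kept term other than the first, and let $(k,B)$ be light for the original sequence. The rule decides 2 if $U_n=0$, $X_n\in B$, and no earlier test in the window fell in $B$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, this event has probability

$$(1-p_k)\,\nu_{\theta_n'}(B)\prod_{i=N_{k-1}}^{n-1}\big(1-p_k\nu_{\theta_i'}(B)\big)\ge\tfrac12\,4^{-t}\,\nu_{\theta_n'}(B).$$

Multiply by $\Delta(\theta_n')$ and sum over these $B$ and $n$. The omitted first terms contribute at most $CK$ to $G^+$, and (4.6) follows. By symmetry, the same bound holds for $G^-$ with the worst regret of the rule having $s^*(0)=1$. Both bounds are $o(N)$ and do not depend on $\boldsymbol\theta$, which proves (B). ∎

The following criterion makes the conditions easy to check. For $0<\epsilon<1$, let $b_k(\epsilon)$ be the least number of cells of $\mathcal B_k$ whose union has probability at least $1-\epsilon$ under every $\nu_\theta$. Plainly $b_k(\epsilon)\le|\mathcal B_k|$.

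**Corollary.** *In the setting of the Theorem, (A) holds if $\{f_\theta\}$ is totally bounded in $L^1(\mu)$, in particular if $\Theta$ is finite. Condition (B) holds if $b_k(\epsilon)=o(M_{k-1}p_k)$ for every $\epsilon$. Under these two assumptions, $\bar R_N\to0$.*

**Proof.** Replace $\mu$ by an equivalent probability measure; this changes neither the risks nor the $L^1$ distances between densities. The functions constant on the cells of $\mathcal B_k$ form increasing subspaces of $L^1(\mu)$. Their union is dense, because the partitions generate $\mathfrak X$. By total boundedness, for large $k$ every $f_\theta$ is within $\epsilon$ of the $k$-th subspace. Every $u_\tau$ is then within $C\epsilon$ of some $v$ in that subspace. The set $\{v>0\}$ is a union of cells, and $u_\tau^+-u_\tau I_{\{v>0\}}\le|u_\tau-v|$. Hence $\alpha_k\le C\epsilon$, which proves (A).

For (B), choose $k_0\ge1$ such that $t\,b_k(\epsilon)\le\epsilon M_{k-1}p_k$ for $k>k_0$. For such $k$, the light cells among the $b_k(\epsilon)$ selected cells have $\sum m_{kB}\le\epsilon M_{k-1}$. The unselected cells have $\sum m_{kB}\le\epsilon|W_k|$. Since $N_{K-1}\le N$, summation gives $\lambda_N(t)\le C(N_{k_0}/N+2\epsilon)$. ∎

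## V. FINAL REMARKS

We first show that the hypotheses of [9] do not suffice. All three examples satisfy those hypotheses with $C=2$, and all work for either value of $s^*(0)$. In the first two, $\Theta=\{1,2\}$, the loss is $1$ if $d\ne\theta$ and $0$ otherwise, and $\theta_n=3-s^*(0)$ for all $n\ge1$. Thus $\rho(\tau_N)=0$, and every tie is resolved wrongly.

(1) *The partitions may be too fine.* Let both distributions be uniform on $[0,1)$, and let $\mathcal B_k$ consist of the dyadic intervals of length $2^{-k}$. Take $M_k=k^2$ and $p_k=1/(k+1)$. The probability that an earlier sample in the sum in $(*)$ shares the cell of $X_n$ is at most $k^22^{-k}$. Each decision in block $k$ is therefore wrong with probability at least $1-p_k-k^22^{-k}$, and $R_N\to1$. The step of [9] that fails is the use of dominated convergence after its (4.10), where the dominating terms depend on $k$.

(2) *The first test of a block may come too late.* Let $\Xi$ be a single point, $M_k=2^{4^k}$ and $p_k=M_k^{-1/2}$. Take $N=M_{k-1}^{3/2}$ with $k\ge2$. Then $N$ lies in block $k$, and $N_{k-1}/N\to0$. The probability of any test among the steps $N_{k-1},\dots,N$ is at most $Np_k=M_{k-1}^{-1/2}$. Hence $R_N\to1$ along these $N$. What fails in [9] is the passage from complete blocks, its (4.5), to arbitrary $N$, its (4.6).

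(3) *The family may be too large.* Use the dyadic partitions with $M_k=8^k$ and $p_k=2^{-k}$, so that (B) holds by the Corollary. Let $\theta=(j,c)$, with $j\ge1$ and $c\in\{1,2\}$. Let $\nu_\theta$ be uniform on the points whose $j$-th binary digit is $c-1$, and let the loss be the indicator of $d\ne c$. For $\tau$ uniform on $(k+1,1)$ and $(k+1,2)$ we have $\rho(\tau)=0$ and $\rho_k(\tau)=\frac12$. By (4.5), $\bar R_N\ge\frac12$ for all $N$. The argument of [9] treats $T_0$ as compact, which is not justified for infinite $\Theta$.

Condition (A) holds in the first two examples, so neither condition implies the other. The decision-maker can always secure (B), without knowing the distributions or the losses, if he may choose the partitions and the blocks. He lists all the cells of the given partitions and uses in block $k$ the partition generated by the first $k$ of them. These partitions are nested, generate $\mathfrak X$, and have at most $2^k$ cells. With $M_k=8^k$ and $p_k=2^{-k}$, the Corollary gives $\bar R_N\to0$ for every totally bounded family.

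Finally, the proof gives explicit rates, a question raised in [9]. For finite partitions and positive $p_k$, (4.2), (4.4) and Cauchy–Schwarz yield

$$N\bar R_N\le CK+\sum_{k\le K}\Big[\,|W_k|(Cp_k+\alpha_k)+16C^2\sqrt{|\mathcal B_k|\,|W_k|/p_k}\,\Big].$$

If $\Xi$ is finite and is partitioned into points, the choice $M_k=2^k$, $p_k=2^{-k/3}$ gives $\bar R_N=O(N^{-1/3})$ for an arbitrary parameter set.

## REFERENCES

1. S. Abou-Jaoude. Conditions nécessaires et suffisantes de convergence $L_1$ en probabilité de l'histogramme pour une densité. Ann. Inst. H. Poincaré B 12, 213–231, (1976).

2. A. D. Barbour and L. H. Y. Chen. Stein's (magic) method. arXiv:1411.1179, (2014).

3. L. Devroye, G. Lugosi and G. Neu. Prediction by random-walk perturbation. Proc. Conf. on Learning Theory, 460–473, (2013).

4. J. Hannan. Approximation to Bayes risk in repeated play. Contributions to the Theory of Games 3, 97–139, (1957).

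5. S.-T. Ho and L. H. Y. Chen. An $L_p$ bound for the remainder in a combinatorial central limit theorem. Ann. Probab. 6, 231–249, (1978).

6. A. Kazakeviciute, V. Kazakevicius and M. Olivo. Conditions for existence of uniformly consistent classifiers. IEEE Trans. Inform. Theory 63, No. 6, (2017).

7. Z. Li and A. Tewari. Sampled fictitious play is Hannan consistent. arXiv:1610.01687, (2016).

8. E. Samuel. Asymptotic solutions of the sequential compound decision problem. Ann. Math. Statist. 34, 1079–1094, (1963).

9. B. O. Shubert. Learning with a lack of prior data. Technical Report No. 6151-4 (SEL-67-107), Stanford Electronics Laboratories, (1967).

10. T. van Erven, W. Kotłowski and M. K. Warmuth. Follow the leader with dropout perturbations. Proc. Conf. on Learning Theory, 949–974, (2014).

11. J. Van Ryzin. Repetitive play in finite statistical games with unknown distributions. Ann. Math. Statist. 37, 976–994, (1966).
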